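# A Necessary and Sufficient Condition for Compactly Supported Embeddings of Isotropic Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

A Gaussian random field can be simulated exactly by the fast Fourier transform, on grids of every spacing, if its covariance function on the simulation region extends to a compactly supported covariance function. This article determines which continuous isotropic models have such an extension. On the ball of diameter 1 centered at the origin of $\mathbb R^d$, a function $K$ has one if and only if $(S+x_1+y_1)K(|\mathbf x-\mathbf y|)$ is a positive semidefinite kernel for some $S\ge1$. The least such $S$ equals one plus the least possible range, up to a factor depending only on $d$. The same test, applied to contrasts, decides which nonquadratic isotropic variograms have an embedding of the kind that Stein (2002) constructed for fractional Brownian surfaces. For nonquadratic variograms that are valid in all dimensions, the test reduces to convergence of the logarithmic integral of the spectral density. On a finite grid in one dimension, it is an eigenvalue computation and gives an explicit sufficient size for a circulant embedding.

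**Key Words:** Circulant embedding; Exact simulation; Moving average; Positive definite extension; Variogram.

## 1. INTRODUCTION

The standard fast method for simulating a stationary Gaussian random field on a grid represents it as part of a periodic random field (Wood and Chan 1994; Dietrich and Newsam 1997). The method is exact when the periodic covariance matrix is positive semidefinite. In the basic version the period is increased until this happens, and the period known to suffice grows as the grid is refined (Graham et al. 2018).

Stein (2002) removed the dependence on the grid for fractional Brownian surfaces in two and three dimensions. He added a constant and a quadratic term to $-r^\alpha$ on $[0,1]$, and then continued the result to a compactly supported covariance function. One such function serves for all grids, and the effect of the quadratic term is undone by adding a random linear function to the simulation. His article leaves open how far this device reaches. Which models can be continued in this way, and how large must the support be?

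Subsequent work gives sufficient conditions. Gneiting et al. (2006) obtained embeddings in the plane under convexity conditions of Pólya type. Bachmayr, Cohen, and Migliorati (2018) used a smooth cutoff for covariance functions with decaying derivatives whose spectral densities lie between two powers. Bachmayr et al. (2020) quantified that construction for the Matérn class. In the other direction, Boas and Kac (1945) gave pointwise inequalities that a compactly supported covariance function must satisfy. The extension theorems of Krein (1940) and Rudin (1970) apply to every continuous isotropic covariance function on a ball, but give no control of the support.

On a finite grid in one dimension, every positive definite Toeplitz matrix can be embedded in a positive semidefinite circulant (Dembo, Mallows, and Shepp 1989). For a matrix of order $n$ and condition number $\kappa$, Newsam and Dietrich (1994) showed that size $O(\kappa^{1/2}n^{5/4})$ suffices. The related problem of matching given covariances by a moving average was studied by Steinhardt (1988). Bounds that involve $\kappa$ cannot answer the questions above, because $\kappa\to\infty$ under refinement of the grid for every continuous covariance function.

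This article answers both questions for all continuous isotropic models in every dimension, the second up to a constant factor. No smoothness, monotonicity or spectral density is assumed. Apart from restatements of the problem by convex duality, we know of no earlier necessary and sufficient condition, even for $d=1$.

Section 2 states the criterion for covariance functions, variograms and finite grids. Section 3 treats the models that are valid in all dimensions. Section 4 gives examples and describes what remains open. The proofs are in the Appendix.

## 2. THEORETICAL RESULTS

Write $\mathcal D_d$ for the set of continuous functions $K$ on $[0,\infty)$ such that $K(|\mathbf x-\mathbf y|)$ is positive semidefinite on $\mathbb R^d$. After rescaling, we may take the simulation region to be $\mathbb B=\{\mathbf x:|\mathbf x|\le\frac12\}$.

A real function $K$ on $[0,1]$ has a *compact embedding of range $R$* if it is the restriction of some $\widetilde K\in\mathcal D_d$ that vanishes on $[R,\infty)$. In that case $\sum_{\mathbf j\in\mathbb Z^d}\widetilde K(|\mathbf x+L\mathbf j|)$ is a periodic covariance function, and for every period $L\ge R+1$ it gives the correct covariances on $\mathbb B$.

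An isotropic variogram $\gamma$ has an *intrinsic embedding of range $R$* if

$$K(r)=b_0-\gamma(r)+b_2r^2,\qquad 0\le r\le1, \tag{2.1}$$

has a compact embedding of range $R$ for some real $b_0$ and some $b_2\ge0$. This is the construction of Stein (2002).

The criterion is the following inequality, in which $x_{i1}$ is the first coordinate of $\mathbf x_i$:

$$\sum_{i,j=1}^N\lambda_i\lambda_j\,(S+x_{i1}+x_{j1})\,K(|\mathbf x_i-\mathbf x_j|)\ge0. \tag{2.2}$$

For $S\ge1$, say that $K$ *passes the test at $S$* if (2.2) holds for all $N$, all $\mathbf x_1,\dots,\mathbf x_N\in\mathbb B$ and all real $\lambda_1,\dots,\lambda_N$. Say that a variogram $\gamma$ passes the test at $S$ if (2.2) holds with $K=-\gamma$ whenever $\sum\lambda_i=0$. Throughout, $C_d$ is a constant depending only on $d$.

**Theorem 1.** *Let $d\ge1$ and let $K$ be a continuous real function on $[0,1]$.*

*(a) If $K$ has a compact embedding of range $R$, it passes the test at $R+1$.*

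*(b) If $K$ passes the test at $S$, it has a compact embedding of range $C_dS$.*

Thus the infimum $R^*$ of the possible ranges and the infimum $S^*$ of the values at which the test is passed satisfy
$$S^*-1\le R^*\le C_dS^*.$$
In particular, they are finite or infinite together. Minimizing $S^*$ over $b_0$ and $b_2$ in (2.1) gives the best range of an intrinsic embedding to the same accuracy. To decide existence, no such search is needed.

**Theorem 2.** *Let $\gamma$ be a continuous isotropic variogram on $\mathbb R^d$ that is not a multiple of $r^2$ on $[0,1]$. Then $\gamma$ has an intrinsic embedding if and only if it passes the test at some $S$. If it passes at $S$, it has an intrinsic embedding with $b_2=0$ and range $C_dS$. If it has one with $b_2=0$ and range $R$, it passes at $R+1$.*

The test has a simple meaning. Let $Y=\sum\lambda_iZ(\mathbf x_i)$ be a filtered value of the random field $Z$, and let $Y'=\sum\lambda_ix_{i1}Z(\mathbf x_i)$. The regression coefficient $\operatorname{cov}(Y',Y)/\operatorname{var}Y$ can be regarded as the apparent position of $Y$. Inequality (2.2) says that no filter supported in $\mathbb B$ has an apparent position farther than $S/2$ from the center. This is to be expected of a moving average of finite range. The content of Theorem 1 is that there is no other obstruction.

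Both theorems rest on a result for finite grids whose constants do not depend on the size of the grid. Given $c_0,\dots,c_n$, put $c_{-k}=c_k$ and define

$$T=\big(c_{j-k}\big)_{j,k=0}^n,\qquad X=\big((j+k-n)\,c_{j-k}\big)_{j,k=0}^n. \tag{2.3}$$

We write $A\succeq0$ when $A$ is positive semidefinite.

**Theorem 3.** *There is an absolute constant $C$ such that the following hold for all $n\ge1$, all real $c_0,\dots,c_n$ and all $s\ge n$.*

*(a) If $c_0,\dots,c_n$ are autocovariances of a moving average of order $q$, then $(q+n)T+X\succeq0$.*

*(b) If $sT+X\succeq0$, they are autocovariances of a moving average of order at most $Cs$.*

*(c) If $sT+X\succeq0$, then $T$ is the leading block of a real positive semidefinite circulant matrix of order $m$, for every integer $m\ge\pi s/\log2$.*

When $T$ is positive definite, the least admissible $s$ is the largest eigenvalue of $T^{-1}X$. The circulant in (c) can then be found by linear programming, with its eigenvalues as the unknowns.

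The constant $\pi/\log2<4.54$ cannot be replaced by a number smaller than $\pi$. To see this, take $n=1$, $c_0=1$ and $c_1=-\cos\delta$ with $\delta$ small. The least $s$ is $1/\sin\delta$, whereas a circulant of odd order $m$ requires $m\ge\pi/\delta$.

## 3. MODELS VALID IN ALL DIMENSIONS

Many of the variograms used in practice are valid in every dimension. By Schoenberg (1938), these are the functions

$$\gamma(r)=br^2+\int_{(0,\infty)}(1-e^{-tr^2})\,\nu(dt), \tag{3.1}$$

where $b\ge0$ and $\nu$ is a positive measure with $\int\min(1,t)\,\nu(dt)<\infty$. Apart from a random linear term, the restriction of the random field to a line has spectral density
$$f(\xi)=\int(4\pi t)^{-1/2}e^{-\xi^2/(4t)}\,\nu(dt).$$

**Theorem 4.** *Let $\gamma$ be given by (3.1) with $\nu\ne0$, and let $d\ge1$. Then $\gamma$ has an intrinsic embedding in $\mathbb R^d$ if and only if*

$$\int_1^\infty\frac{\log f(\xi)}{\xi^2}\,d\xi>-\infty. \tag{3.2}$$

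*If (3.2) fails, then no function of the form (2.1) agrees on the unit ball with a covariance function that is periodic in each coordinate.*

For a stationary process, (3.2) is the classical condition that the future cannot be predicted perfectly from the past. It holds whenever $f$ decays no faster than a power. This covers the power and Matérn models, and the powered exponential and generalized Cauchy models with exponent less than 2. It fails for the Gaussian and rational quadratic models.

## 4. EXAMPLES AND LIMITATIONS

Any choice of points in (2.2) gives a lower bound on the range of every possible embedding. For $K(r)=e^{-\theta r}$, the two ends of a diameter give
$$R+1\ge(1-e^{-2\theta})^{-1/2}.$$
For $\gamma(r)=r^\alpha$ and $b_2=0$, the two ends and the center give
$$R+1\ge\tfrac12\{1-(2^{\alpha-1}-1)^2\}^{-1/2},$$
which diverges as $\alpha\uparrow2$. So although Theorem 2 shows that the quadratic term in (2.1) is not needed for existence, no choice of tail could replace it in obtaining the bounded ranges of Stein (2002).

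Outside the class (3.1), condition (3.2) is not sufficient. On the line, add to $(1+\xi^2)^{-2}$ the normal densities with means $\pm2^k$, standard deviations $2^{-k}$ and weights $k^{-2}$, for $k\ge1$. The sum is a smooth spectral density that exceeds a Matérn spectral density.

Let $H_0$ be the Fourier transform of a smooth function supported in $(-\frac12,\frac12)$, with $H_0(0)=1$, and put $H(\xi)=2^{-k}\xi H_0(\xi-2^k)$. In the $L^2$ norm of this spectral density, $\|H\|^2$ is at least a constant times $k^{-2}$, while $\|(\xi-2^k)H\|^2=O(4^{-k})$. This violates (A.6) below for every $S$. The model can therefore be embedded on each finite grid, but it has no intrinsic embedding.

Three limitations should be noted. First, the proof of Theorem 1(a) does not use isotropy, but the proof of Theorem 1(b) does, and the general anisotropic problem remains open. Second, the constants $C$ and $C_d$ that the proofs produce are much too large for practical use; only Theorem 3(c) has a small constant. Third, Theorems 1 and 2 concern compactly supported extensions. A model that fails the test, such as a cosine on the line, may still have a periodic extension for particular periods.

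## APPENDIX

### A.1 Proof of Theorem 3

In this subsection $C$ denotes absolute constants and $z=e^{i\theta}$ in integrals over the circle. We allow complex sequences with $c_{-k}=\bar c_k$, and write $T(c)$ and $X(c)$ for the matrices (2.3). For $s\ge n$, let
$$\mathcal K_s=\{c:sT(c)+X(c)\succeq0\}.$$
Let $\mathcal M_q$ be the set of sequences $c_k=\int z^kg(\theta)\,d\theta/2\pi$, $|k|\le n$, where $g$ is a nonnegative trigonometric polynomial of degree at most $q$. This is a convex cone, and it is closed because $c_0$ bounds the coefficients of $g$. If $c$ is real, $g$ may be taken even. By the Fejér–Riesz theorem, the real members of $\mathcal M_q$ are the autocovariances of moving averages of order at most $q$.

Reversing the order of the indices and transposing fixes $T$ and changes the sign of $X$. Hence

$$-sT(c)\preceq X(c)\preceq sT(c)\quad\text{and}\quad T(c)\succeq0\qquad(c\in\mathcal K_s). \tag{A.1}$$

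Let $L$ be the linear functional on trigonometric polynomials of degree at most $n$ with $L(z^k)=c_k$. For $F=\sum_{j=0}^nf_jz^j$,

$$L(|F|^2)=\sum f_j\bar f_kT_{jk},\qquad L\big(2\operatorname{Re}(zF'\bar F)-n|F|^2\big)=\sum f_j\bar f_kX_{jk}. \tag{A.2}$$

If $T\succeq0$, then $L(G)\ge0$ for all $G\ge0$, again by the Fejér–Riesz theorem.

**Proof of (a).** For $c\in\mathcal M_q$, write $c_{j-k}=\sum_lh_{l-j}\bar h_{l-k}$ with $h$ supported on $\{0,\dots,q\}$. For $j,k\ge0$,
$$(q+j+k)c_{j-k}=\sum_{l\ge0}l\,h_{l-j}\bar h_{l-k}+\sum_{l\ge0}l\,\bar h_{q+j-l}h_{q+k-l},$$
as is seen by replacing $l$ with $q+j+k-l$ in the second sum. Both sums are positive semidefinite in $(j,k)$. Thus $\mathcal M_q\subset\mathcal K_{q+n}$.

**Proof of (c).** We must represent $L$ by a positive measure on the $m$th roots of unity; for real $c$, that measure can then be symmetrized. By Farkas' lemma, it suffices to show that $L(G)\ge0$ for every real trigonometric polynomial $G$ of degree at most $n$ that is positive at these roots.

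Such a $G$ is negative on finitely many open arcs, each shorter than $2\pi/m$. Let $\zeta_1,\dots,\zeta_\ell$ be their midpoints. Dividing out the zeros at their endpoints gives
$$G=|p|^2\prod_{k=1}^\ell(|z-\zeta_k|^2-\delta_k^2),\qquad0<\delta_k\le\pi/m.$$
We may choose $p$ to have degree exactly $n-\ell$ and all its zeros in the closed unit disk. Then $2\operatorname{Re}(zp'\bar p)\ge(n-\ell)|p|^2$ on the circle. Put
$$F_t=p\prod_k(e^{t/2}z-e^{-t/2}\zeta_k).$$
Differentiating factor by factor gives
$$\partial_t|F_t|^2\le2\operatorname{Re}(zF_t'\bar F_t)-n|F_t|^2.$$
By (A.1) and (A.2), it follows that $L(|F_t|^2)\le e^{st}L(|F_0|^2)$.

Take $t=\pi/m$. Then $|e^{t/2}z-e^{-t/2}\zeta_k|^2\ge|z-\zeta_k|^2+\delta_k^2$. For nonnegative numbers $A_k$, expansion of the products shows that $\prod(A_k-\delta_k^2)+\prod(A_k+\delta_k^2)\ge2\prod A_k$. Hence $G\ge2|F_0|^2-|F_t|^2$, and
$$L(G)\ge(2-e^{\pi s/m})L(|F_0|^2)\ge0.$$

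Part (b) needs two lemmas. The first uses the one-step matrix completion of Dym and Gohberg (1981). Gram matrices of the form appearing in its proof are familiar from the theory of two-isometries (Richter 1991).

**Lemma 1.** *Let $c\in\mathcal K_s$ and $a=s-n$. There is a positive measure $\mu$ on the circle with $\int z^kd\mu=c_k$ for $|k|\le n$ such that, for polynomials $F$ of every degree and $0<r<1$,*

$$\int|F(rz)|^2d\mu\le r^{-a}\int|F(z)|^2d\mu. \tag{A.3}$$

*Proof.* Consider the matrix with entries $(a+j+k)c_{j-k}$ for $0\le j,k\le n+1$. Only its two corner entries are unspecified. The block indexed by $0,\dots,n$ is $sT+X$, and the block indexed by $1,\dots,n+1$ is $(s+2)T+X$. Both are positive semidefinite.

Realize the two blocks as Gram matrices, identifying the vectors with indices $1,\dots,n$. This gives a positive semidefinite completion and so defines $c_{n+1}$. The longer sequence satisfies the hypothesis with $(n+1,s+1)$ in place of $(n,s)$, and in particular it satisfies (A.1).

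Continuing, we obtain an infinite positive semidefinite sequence such that $(a+j+k)c_{j-k}$ is positive semidefinite for $j,k\ge0$. Let $\mu$ be its spectral measure. Then
$$r\frac d{dr}\Big\{r^a\int|F(rz)|^2d\mu\Big\}=r^a\sum_{j,k}f_jr^j\bar f_kr^k(a+j+k)c_{j-k}\ge0,$$
which gives (A.3). ∎

The second lemma replaces a logarithmic potential by point masses at barycenters, a standard device in weighted polynomial approximation (Totik 1994).

**Lemma 2.** *For each $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, with the following property. For every $c\in\mathcal K_s$ there is $u\in\mathcal M_{5s}$ such that $T(u)\preceq T(c)$ and $c+\varepsilon u\in\mathcal M_{C_\varepsilon s}$.*

*Proof.* Take $\mu$ from Lemma 1. Adding a small multiple of Lebesgue measure preserves (A.3), and the conclusion survives the limit by compactness. We may therefore assume that the absolutely continuous part of $\mu$ is $|h|^2d\theta/2\pi$, where $h$ is an outer function with $h(0)>0$.

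We use two results of Szegő's theory (Simon 2005, secs. 2.4 and 2.5). First, for $|w|<1$, the infimum of $\int|F|^2d\mu$ over polynomials with $F(w)=1$ is
$$\lambda(w)=(1-|w|^2)|h(w)|^2.$$
Second, the reversed orthonormal polynomials $\varphi_k^*$ converge to $1/h$ locally uniformly in the disk, and $|\varphi_k^*|^2d\mu\to d\theta/2\pi$ weakly.

The first result and (A.3) give $\lambda(w)\le r^{-a}\lambda(rw)$. Differentiating at $r=1$ yields

$$\psi(w):=2\operatorname{Re}\frac{wh'(w)}{h(w)}\le a+\frac{2|w|^2}{1-|w|^2}. \tag{A.4}$$

The second result, with (A.3) applied to $F\varphi_k^*$, gives

$$\int\frac{|F(rz)|^2}{|h(rz)|^2}\,d\mu\le r^{-a}\int|F|^2\,\frac{d\theta}{2\pi} \tag{A.5}$$

for every polynomial $F$.

*Step 1: a polynomial weight.* Put $\rho=e^{-1/s}$, $r=\rho^2$ and $M=\lceil4s\rceil\le5s$. By (A.4), $\psi\le2s$ on $|w|=\rho$. Since $\psi$ is harmonic and vanishes at 0, the measure
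$$\sigma(dt)=\{M-\psi(\rho e^{it})\}\,dt/2\pi$$
has mass $M$ and density at least $s/\pi$. Comparison of Fourier coefficients shows that
$$\log\Big|\frac{h(re^{i\theta})}{h(0)}\Big|^2=\int k_\theta(t)\,\sigma(dt),\qquad k_\theta(t)=\log|1-\rho e^{i(\theta-t)}|^2.$$

Divide $[0,2\pi]$ into intervals $I_1,\dots,I_M$ of $\sigma$-mass 1, with barycenters $t_j$. Each has length at most $\pi/s$. We have $|k_\theta''(t)|\le2|1-\rho e^{i(\theta-t)}|^{-2}$. Because $1-\rho\ge1/(2s)$, this bound varies by at most an absolute factor on each $I_j$. Taylor's theorem at the barycenters therefore gives
$$\Big|\sum_jk_\theta(t_j)-\int k_\theta\,d\sigma\Big|\le\sum_j|I_j|^2\sup_{I_j}|k_\theta''|\le\frac Cs\int_0^{2\pi}\frac{dt}{|1-\rho e^{it}|^2}\le C.$$
So $|h(0)|^2\prod_j|1-\rho e^{i(\theta-t_j)}|^2$ is within an absolute factor of $|h(rz)|^2$. Multiplying it by a constant, we obtain a trigonometric polynomial $U$ of degree $M$ with
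$$C^{-1}|h(rz)|^2\le U(\theta)\le e^{-2}|h(rz)|^2.$$
Let $u\in\mathcal M_{5s}$ be its sequence of moments.

*Step 2: domination.* A nonnegative $G\ne0$ of degree at most $n$ equals $|F|^2$ for a polynomial $F$ of degree at most $n$ with no zeros in the open disk. For $|w|\ge1$ we have $r|z-w|^2\le|rz-w|^2$, so
$$G\le r^{-n}|F(rz)|^2\le e^2|F(rz)|^2.$$
Since $Fh$ belongs to the Hardy space $H^2$,
$$\int GU\,\frac{d\theta}{2\pi}\le\int|(Fh)(rz)|^2\frac{d\theta}{2\pi}\le\int|Fh|^2\frac{d\theta}{2\pi}\le\int G\,d\mu.$$
Thus $T(u)\preceq T(c)$.

*Step 3: smoothing.* Let $v$ be the measure $\mu/U$, and put $m=M+n\le6s$. Let $\Phi_m$ be the Fejér kernel, with Fourier coefficients $(1-|k|/m)^+$. Applying (A.5) to $F(z)=m^{-1/2}\sum_{k<m}(ze^{-i\theta_0}/r)^k$ gives
$$(\Phi_m*v)(\theta_0)=\int\Phi_m(\theta_0-\theta)\,v(d\theta)\le Cr^{-a-2m}\le C.$$

For an integer $Q\ge2m$, put
$$J=\Phi_Q+(2m/Q)(\Phi_{2m}-\Phi_m).$$
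The Fourier coefficients of $J$ equal 1 for $|k|\le m$. If $G$ has degree at most $n$, then $GU$ has degree at most $m$, and so
$$\int GU\,(J*v)\,\frac{d\theta}{2\pi}=\int GU\,dv=\int G\,d\mu.$$
Hence $U(J*v)$ has moments $c$. Moreover $J*v\ge-Cm/Q$. If $Q$ is a sufficiently large multiple of $m$, depending only on $\varepsilon$, then $U(J*v+\varepsilon)$ is nonnegative. It has degree at most $M+Q$ and moments $c+\varepsilon u$. ∎

**Proof of (b).** It remains to remove the term $\varepsilon u$. Fix $c\in\mathcal K_s$, and put $\varepsilon=1/13$, $q=2C_\varepsilon s$ and
$$\mathcal U=\{u\in\mathcal M_{10s}:T(u)\preceq T(c)\}.$$
This set is compact and contains 0. If $u\in\mathcal U$, then $u\in\mathcal K_{11s}$ by (a), so (A.1) gives $2sT(u)+X(u)\preceq13sT(c)$. Consequently $c-\varepsilon u\in\mathcal K_{2s}$. Lemma 2, applied to this sequence, provides $u'\in\mathcal U$ such that
$$c-\varepsilon u+\varepsilon u'\in\mathcal M_q.$$

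Let $\ell$ be any real linear functional that is nonnegative on $\mathcal M_q$, and choose $u$ to maximize $\ell$ over $\mathcal U$. Then
$$\ell(c)\ge\varepsilon\{\ell(u)-\ell(u')\}\ge0.$$
Since $\mathcal M_q$ is a closed convex cone, $c\in\mathcal M_q$. ∎

### A.2 Proofs of Theorems 1 and 2

**Necessity.** Let $\widetilde K$ be a compact embedding of range $R$, regarded as a function on $\mathbb R\times\mathbb R^{d-1}$. Let $k_{\boldsymbol\eta}(t)$ be its Fourier transform in the last $d-1$ variables. For each $\boldsymbol\eta$, this is a positive definite function of $t$ that vanishes for $|t|\ge R$.

Apply the proof of Theorem 3(a) to its values at spacing $R/q$, and let $q\to\infty$. This shows that $(R+t+t')k_{\boldsymbol\eta}(t-t')$ is positive semidefinite for $t,t'\ge0$. By Fourier inversion in $\boldsymbol\eta$, the kernel $(R+x_1+y_1)\widetilde K(|\mathbf x-\mathbf y|)$ is positive semidefinite on the half-space $x_1\ge0$. Translation by $\frac12$ proves Theorem 1(a). A constant added to $K$ contributes nothing to (2.2) when $\sum\lambda_i=0$, so the last assertion of Theorem 2 follows too.

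Now suppose that $\gamma$ has an intrinsic embedding $\widetilde K$ with $b_2\ge0$. Since $\gamma$ is not quadratic, $\widetilde K\ne0$. Convolution with $\widetilde K$ acts on polynomials as a nonzero formal power series in the partial derivatives, and so maps the polynomials onto themselves. By truncating a preimage, we can write any polynomial $p$ on $\mathbb B$ as $\widetilde K*\phi$ with $\phi$ bounded and compactly supported. The Cauchy–Schwarz inequality then gives
$$\Big|\sum_i\lambda_ip(\mathbf x_i)\Big|^2\le C_pV,\qquad V=\sum_{i,j}\lambda_i\lambda_j\widetilde K(|\mathbf x_i-\mathbf x_j|).$$

For a contrast, the left side of (2.2) with $K(r)=-r^2$ is $2S|\sum\lambda_i\mathbf x_i|^2$ plus a fixed quadratic form in finitely many sums $\sum\lambda_ip(\mathbf x_i)$. As $-\gamma=\widetilde K-b_0-b_2r^2$, the left side of (2.2) for $-\gamma$ is at least $(S-R-1-C')V$, where $C'$ depends only on $\widetilde K$ and $b_2$. So $\gamma$ passes the test for large $S$.

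**Sufficiency.** We treat covariance functions and variograms together, with $K=-\gamma$ in the second case.

A *filter* is a function $F(\boldsymbol\omega)=\int\phi(\mathbf x)e^{i\boldsymbol\omega\cdot\mathbf x}d\mathbf x$, where $\phi$ is smooth, complex valued and supported in the interior of $\mathbb B$. In the variogram case we also require $F(0)=0$. If $G$ is the transform of a smooth function $\chi$ supported in the unit ball, put $\mathcal L(G)=\int K(|\mathbf x|)\chi(\mathbf x)\,d\mathbf x$. For filters $F$ and $H$, define
$$\|F\|^2=\mathcal L(|F|^2),\qquad\mathcal X(F,H)=-i\,\mathcal L(\bar H\,\partial_1F-F\,\partial_1\bar H).$$
These are the Hermitian forms with kernels $K$ and $(x_1+y_1)K$.

The test and its reflection in the origin show that $\|\cdot\|$ is a seminorm and that $|\mathcal X(F,F)|\le S\|F\|^2$. Hence $|\mathcal X(F,H)|\le S\|F\|\|H\|$. For real $\xi_0$, the imaginary part of $\mathcal X((\omega_1-\xi_0)H,H)$ is $-\|H\|^2$. Therefore every filter satisfies

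$$\|H\|\le S\,\|(\omega_1-\xi_0)H\|. \tag{A.6}$$

We also use the following form of the Paley–Wiener theorem. If $E$ is even, entire of exponential type $R$ and bounded on the real line, then $E(|\boldsymbol\omega|)$ is the transform of a distribution supported in the ball of radius $R$.

The proof has three steps. Only the second is needed when $d=1$.

*Step 1: reduction to the line.* In the covariance case, $K$ is positive semidefinite on $\mathbb B$, and Rudin's (1970) theorem states that such a function extends to a member of $\mathcal D_d$. In both cases the spectral representation then gives the turning bands formula (Matheron 1973)
$$K(|\mathbf x|)=\operatorname{ave}_{|\mathbf e|=1}K_1(\mathbf x\cdot\mathbf e),\qquad|\mathbf x|\le1,$$
where $K_1$ is a continuous covariance function, or minus a continuous variogram, on the line. Let $\mathcal L_1$ be the functional associated with $K_1$. It annihilates odd functions, and $\mathcal L(G)$ is the average over $\mathbf e$ of $\mathcal L_1$ applied to $\xi\mapsto G(\xi\mathbf e)$.

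Write a one-dimensional filter as $F_1(\xi)=A(\xi)+\xi B(\xi)$ with $A$ and $B$ even. Regarding $A$ and $B$ as radial functions, $F=A+\omega_1B$ is a $d$-dimensional filter. Averaging over $\mathbf e$ gives
$$\|F\|^2=\|A\|^2+\|\omega_1B\|^2\le\|A\|^2+d\|\omega_1B\|^2=\mathcal L_1(|F_1|^2)$$
and
$$\mathcal L_1(F_1'\bar F_1)=d\,\mathcal L(\bar F\partial_1F)-(d-1)\,\mathcal L(B\bar A).$$

In the covariance case, (A.6) gives $|\mathcal L(B\bar A)|\le S\|\omega_1B\|\|A\|$. In the variogram case $A=\xi^2A_1$ with $A_1$ entire, and (A.6) applied to $\omega_1A_1$ gives
$$|\mathcal L(B\bar A)|=d\,|\mathcal L(\omega_1B\,\overline{\omega_1A_1})|\le dS\|\omega_1B\|\,\|\omega_1^2A_1\|\le dS\|\omega_1B\|\,\|A\|.$$
In either case,
$$|2\operatorname{Im}\mathcal L_1(F_1'\bar F_1)|\le d^2S\,\mathcal L_1(|F_1|^2).$$
Approximating point masses by smooth functions shows that the model on the line passes the test at $S_1=d^2S$.

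*Step 2: the line.* Sample at the points $j/n-\frac12$ for $0\le j\le n$, where $n\ge2$. In the covariance case the sequence $K_1(k/n)$ lies in $\mathcal K_{nS_1}$. By Theorem 3(b), it is matched by a moving average of order at most $CnS_1$.

In the variogram case, consider the autocovariances of the increments,
$$c_k=2K_1\Big(\frac kn\Big)-K_1\Big(\frac{k+1}n\Big)-K_1\Big(\frac{k-1}n\Big),\qquad|k|\le n-1.$$
Contrasts correspond to polynomials $(z-1)p(z)$, and $2\operatorname{Re}\{z/(z-1)\}=1$ on the circle. So (A.2) shows that $c\in\mathcal K_{nS_1}$, with $n-1$ in place of $n$. By Theorem 3(b), $c$ has an even nonnegative density $g$ of degree $q\le CnS_1$.

Multiplying $g$ by $1-\cos\{(q+n)\theta\}$ does not change these moments. Hence
$$g(\theta)\,\frac{1-\cos\{(q+n)\theta\}}{|1-z|^2}$$
is the spectral density of a moving average of order less than $2q+n$ that has the required variogram up to lag $n$. Its variance equals its variogram at lag $n\lceil2q/n+1\rceil$. By the triangle inequality, this is at most $\lceil2q/n+1\rceil^2|K_1(1)|$, which is bounded in $n$.

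In both cases, interpolate the autocovariances of the moving average linearly at spacing $1/n$. The interpolants $k_n$ are positive definite and uniformly bounded, and they vanish outside $[-R_1,R_1]$, where $R_1\ge1$ is an absolute multiple of $S_1$. They are equicontinuous, because
$$|k_n(t)-k_n(t')|^2\le2k_n(0)\{k_n(0)-k_n(t-t')\}$$
and $k_n(0)-k_n$ interpolates a fixed continuous function on $[0,1]$. A subsequence converges to a covariance function $\widetilde K_1$ of range $R_1$. On $[0,1]$ it equals $K_1$, up to an additive constant in the variogram case.

*Step 3: return to $\mathbb R^d$.* Let $d\ge2$. We first construct a radial function $P$, depending only on $d$, with three properties:

- $0\le P\le C_d|\boldsymbol\omega|^{1-d}$;
- $P$ is the transform of a compactly supported function;
- $P-|\boldsymbol\omega|^{1-d}$ is integrable, and its inverse transform vanishes on the unit ball.

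Choose a smooth radial $\phi$ supported in the unit ball, with $\hat\phi\ge0$ and $\hat\phi(0)>0$. Scale it so that $\int_0^\infty t^{d-2}\hat\phi(t\boldsymbol\omega)\,dt=|\boldsymbol\omega|^{1-d}$. For $\tau\ge1$, the integral over $(0,\tau)$ is the transform of a function supported in the ball of radius $\tau$. It is at least a constant times $(1+|\boldsymbol\omega|)^{1-d}$, uniformly in $\tau$.

The integral over $(\tau,\infty)$ is the transform of $\phi_\tau(\mathbf x)=\int_\tau^\infty t^{-2}\phi(\mathbf x/t)\,dt$. This function and each of its derivatives are uniformly $O(1/\tau)$. Let $\chi$ be a smooth, compactly supported radial function equal to 1 on the unit ball. The transform of $\chi\phi_\tau$ is $O\{\tau^{-1}(1+|\boldsymbol\omega|)^{-d-1}\}$. So for large $\tau$,
$$P(\boldsymbol\omega)=\int_0^\tau t^{d-2}\hat\phi(t\boldsymbol\omega)\,dt+\widehat{\chi\phi_\tau}(\boldsymbol\omega)$$
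has the three properties.

Let $g_1$ be the spectral density of $\widetilde K_1$. It is even, bounded, integrable and of exponential type $R_1$. The covariance function $\operatorname{ave}_{\mathbf e}\widetilde K_1(\mathbf x\cdot\mathbf e)$ has spectral density $a_dg_1(|\boldsymbol\omega|)|\boldsymbol\omega|^{1-d}$ for a constant $a_d$. Replace this density by
$$a_d\,g_1(|\boldsymbol\omega|)\,(3R_1)^{d-1}P(3R_1\boldsymbol\omega).$$
The new density is nonnegative, radial and integrable. By the Paley–Wiener theorem, its covariance function has range at most $C_dR_1$.

It remains to check that the covariance is unchanged for $|\mathbf x|\le1$. The product of $g_1(|\boldsymbol\omega|)$ with the spherical average of $e^{i\boldsymbol\omega\cdot\mathbf x}$ is bounded, and its inverse transform is supported in the ball of radius $R_1+1<3R_1$. It is therefore orthogonal to $(3R_1)^{d-1}P(3R_1\boldsymbol\omega)-|\boldsymbol\omega|^{1-d}$, whose inverse transform vanishes on the ball of radius $3R_1$. This completes the proofs of Theorems 1 and 2. ∎

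### A.3 Proof of Theorem 4

Constants may now depend on $\gamma$ and $d$. We use two classical results (Koosis 1988, chaps. IV and VII).

(i) (Paley and Wiener.) Suppose that $w$ is positive and nonincreasing on $[0,\infty)$ and $\int_1^\infty\xi^{-2}\log w(\xi)\,d\xi>-\infty$. Then there is an even entire function $E$ of arbitrarily small exponential type, real on the real line, with $E(0)=1$ and $|E(\xi)|\le Cw(|\xi|)$ there.

(ii) (Levinson and Beurling.) Suppose that $m$ is a finite complex measure on the line and $\int_1^\infty\xi^{-2}\log|m|([\xi,\infty))\,d\xi=-\infty$. If the Fourier transform of $m$ vanishes on an interval, then $m=0$.

**Necessity.** Suppose that (3.2) fails, and restrict $\gamma$ to a coordinate axis. Let $\mathcal H$ be the set of transforms of smooth functions supported in $(-\frac12,\frac12)$. For $H_0\in\mathcal H$, the filter $H=\xi H_0$ satisfies
$$\|H\|^2=\int|H_0|^2d\sigma,\qquad\sigma(d\xi)=\xi^2f(\xi)\,d\xi+2b\,\delta_0(d\xi).$$

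We claim that $\mathcal H$ is dense in $L^2((1+\xi^2)\sigma)$. Let $v$ be orthogonal to $\mathcal H$, and take $H_0\in\mathcal H$ of type less than $\frac14$ with $H_0(0)\ne0$. The finite measure $m=\bar vH_0(1+\xi^2)\sigma$ has a transform that vanishes on $(-\frac14,\frac14)$. Since $f$ is decreasing, the Cauchy–Schwarz inequality gives $|m|([\xi,\infty))\le Cf(\xi)^{1/2}$ for $\xi\ge1$. By (ii), $m=0$. As the zeros of $H_0$ are isolated, $v=0$.

Approximating indicators of short intervals now shows that, for every $\xi_0$, the infimum of $\|(\xi-\xi_0)H\|/\|H\|$ over filters is 0. By (A.6) and Theorem 2, there is no intrinsic embedding.

A periodic extension of (2.1) would represent the same norms by a positive measure carried by a lattice. The ratio would then be at least the distance from $\xi_0$ to that lattice, which is again a contradiction.

**Sufficiency.** Suppose that (3.2) holds. Let
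$$g_t(\boldsymbol\omega)=(4\pi t)^{-d/2}e^{-|\boldsymbol\omega|^2/(4t)}$$
be the spectral density of $e^{-t|\mathbf x|^2}$. Fix $\tau_0\le1$ with $\nu([\tau_0,\infty))>0$, and put $w(|\boldsymbol\omega|)=\int_{t\ge\tau_0}g_t(\boldsymbol\omega)\,\nu(dt)$.

Monotonicity and (3.2) imply $\log f(\xi)=o(\xi)$, while the range $t<\tau_0$ contributes only $O(e^{-\xi^2/8})$ to $f$. By Jensen's inequality, $w(\xi)\ge f(\xi)^d/C$ for large $\xi$. Thus $w$ satisfies the hypothesis of (i), and $w(\xi)\ge e^{-\xi}/C$.

Apply (i) to $w(2\xi)^2$, and let $\phi$ have transform $E(|\boldsymbol\omega|)^3$. We may assume that $\phi$ is supported in the unit ball. It is radial and has integral 1. Its transform and the first two derivatives of its transform are bounded by $Cw(2|\boldsymbol\omega|)^2$.

Let $\chi_R$ be the convolution of $\phi$ with the indicator of the ball of radius $R$, so that $\chi_R=1$ for $|\mathbf x|\le R-1$. For $\tau\le\tau_0$ and $R\ge16$, define
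$$\widetilde K=\chi_R\int_{t\ge\tau}e^{-t|\mathbf x|^2}\nu(dt)-\chi_2\int_{t<\tau}(1-e^{-t|\mathbf x|^2})\,\nu(dt).$$
This function is continuous, radial and compactly supported. On the unit ball it has the form (2.1) with $b_2=b$. Write $\check\chi_R$ for the transform of $\chi_R$, normalized as a spectral density. Since $\partial_tg_t=\Delta g_t$, the spectral density of $\widetilde K$ is

$$\int_{t\ge\tau}g_t\,\nu(dt)-\int_{t\ge\tau}e_t\,\nu(dt)+\int_{t<\tau}\int_0^tg_{t'}*\Delta\check\chi_2\,dt'\,\nu(dt), \tag{A.7}$$

where $e_t=g_t-g_t*\check\chi_R$. The first term is at least $w$.

Splitting the convolution at distance $|\boldsymbol\omega|/2$ gives $|g_{t'}*\Delta\check\chi_2|\le Cw$ for $t'\le1$. So the third term is bounded in absolute value by $Cw\int_{t<\tau}t\,\nu(dt)$. Fix $\tau$ so small that this is at most $w/2$.

For $t\ge\tau$ there are two bounds on $e_t$. The first comes from integrating $|1-\chi_R|e^{-t|\mathbf x|^2}$, and the second from splitting the convolution:
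$$|e_t|\le Ce^{-tR^2/8},\qquad|e_t|\le CR^d\{e^{-|\boldsymbol\omega|^2/(16t)}+w^2\}.$$
Multiply them, and use $tR^2/16+|\boldsymbol\omega|^2/(16t)\ge2|\boldsymbol\omega|$. The result is
$$|e_t|^2\le CR^de^{-\tau R^2/16}w^2.$$
For large $R$, the second term of (A.7) is therefore also at most $w/2$ in absolute value. Hence (A.7) is nonnegative, and $\widetilde K\in\mathcal D_d$. ∎
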